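# A Short Proof of the Iteration Bounds for Primal–Dual Interior-Point Methods with a Multi-Parameter Kernel Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the iteration bounds stated by Guemmaz for a feasible primal–dual interior-point method for linear optimization whose kernel has barrier exponents $u,u^2,\dots,u^\ell$, $u>1$. The proof has two parts. A triangle inequality for the square root of the proximity function controls large and small updates of the barrier parameter at once. A tangent-line argument shows that each Newton step lowers a fixed power of the proximity function by a constant. No inverse function, auxiliary optimization problem or recurrence lemma is needed. For fixed $\ell$ and an explicit step size, we obtain $\mathcal O\big(u^\ell n^{(u^\ell+1)/(2u^\ell)}\log\frac n\epsilon\big)$ iterations for large updates and $\mathcal O\big(u^{3\ell/2}\sqrt n\log\frac n\epsilon\big)$ for small updates. The latter implies the stated bound with $u^{2\ell}$. The proof also covers the original default step size when $\ell\le2$. We show that for large $\ell$ that step size can leave the feasible region, so it cannot be kept in general.

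**Keywords.** Primal–dual interior-point algorithms, Large- and small-update methods, Kernel function, Complexity bounds, Linear optimization.

**MSC.** 90C05; 90C51; 65K05.

## 1 Introduction

Polynomial interior-point methods (IPMs) for linear optimization (LO) go back to Karmarkar [4]. With the logarithmic barrier, the classical iteration bounds are $\mathcal O(\sqrt n\log(n/\epsilon))$ for small updates of the barrier parameter and $\mathcal O(n\log(n/\epsilon))$ for large updates [8].

Peng, Roos and Terlaky [6, 7] lowered the large-update bound to $\mathcal O(\sqrt n\log n\log(n/\epsilon))$ by means of self-regular kernel functions. In [5] they gave a simplified analysis for a kernel with a single power barrier term. Bai, El Ghami and Roos [1] then developed a general scheme, based on inverse functions of the kernel and of its derivative, which became the standard method of proof. Kernels with many parameters were considered by Bouafia and Yassine [2], among others.

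Guemmaz [3] applies the scheme of [1] to

$$
\varphi(x)=\frac{\ell(x^2-1)}2+\sum_{j=1}^{\ell}\frac{x^{1-u^j}-1}{u^j-1},\qquad u>1,\quad \ell\in\mathbb N\setminus\{0\}.\tag{1}
$$

With the abbreviations

$$
q=u^\ell,\qquad \gamma=\frac{q+1}{2q}\in\left(\tfrac12,1\right),
$$

the main result of [3] consists of the bounds

$$
\mathcal O\left(q\,n^{\gamma}\log\frac n\epsilon\right)\qquad\text{and}\qquad \mathcal O\left(q^2\sqrt n\log\frac n\epsilon\right)
$$

for large and small updates, respectively. The hidden constants depend on $\ell$ but not on $u$. The derivation uses fifteen lemmas, several of them quoted from other papers.

We prove these bounds for all $u$ and $\ell$ from two inequalities for the proximity function $\Phi$. The first describes an update of the barrier parameter, which multiplies the scaled iterate $v$ by some $\beta\ge1$:

$$
\sqrt{\Phi(\beta v)}\le\beta\sqrt{\Phi(v)}+\sqrt{n\varphi(\beta)}.
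$$

The second describes a Newton step taken when $\Phi(v)\ge1$, with the step size of Section 4:

$$
\Phi(v_+)^\gamma\le\Phi(v)^\gamma-\frac1{72\,\ell q}.
$$

The step size needs some care. The default value in [3] rests on an inequality that fails for $\ell\ge2$, and that value can be infeasible when $\ell$ is large. Our rule includes it for $\ell\le2$, and whenever the lemma meant to justify it in [3] holds. The rule also provides an explicit step for every $\ell$.

Section 2 describes the algorithm. Sections 3 and 4 prove the two inequalities, and Section 5 combines them. Section 6, which is not needed for the proof, compares the argument with earlier ones and identifies the ideas taken from them. Section 7 concludes.

We write $e$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm and $\log$ for the natural logarithm. Products, quotients and square roots of vectors are taken componentwise.

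## 2 Preliminaries

Let $M\in\mathbb R^{m\times n}$ have rank $m$, and consider the primal–dual pair

$$
\min\{\langle c,t\rangle: Mt=b,\ t\ge0\},\qquad \max\{\langle b,r\rangle: M^Tr+s=c,\ s\ge0\}.
$$

A feasible triple $(t,r,s)$ is *strictly feasible* if $t,s>0$. For such a triple and $\mu>0$, put

$$
v=\sqrt{\frac{ts}\mu},\qquad \Phi(v)=\sum_{i=1}^n\varphi(v_i),\qquad g=-\nabla\Phi(v),\qquad \delta=\|g\|.
$$

The search direction is the unique solution of

$$
M\Delta t=0,\qquad M^T\Delta r+\Delta s=0,\qquad s\Delta t+t\Delta s=\mu vg.\tag{2}
$$

The first two equations give $\langle\Delta t,\Delta s\rangle=0$. Hence the scaled directions $d_t=v\Delta t/t$ and $d_s=v\Delta s/s$ satisfy

$$
d_t+d_s=g,\qquad \langle d_t,d_s\rangle=0.\tag{3}
$$

A step of size $\alpha$ preserves the equality constraints and leads to

$$
t_+=\frac tv(v+\alpha d_t),\qquad s_+=\frac sv(v+\alpha d_s),\qquad v_+=\sqrt{(v+\alpha d_t)(v+\alpha d_s)}.\tag{4}
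$$

It preserves strict feasibility exactly when $v+\alpha d_t$ and $v+\alpha d_s$ are both positive.

**Algorithm 1** (Generic primal–dual IPM)

*Input:* $\tau\ge1$, $\theta\in(0,1)$, $\epsilon\in(0,n]$, $\mu=1$, and a strictly feasible $(t,r,s)$ with $\Phi(v)\le\tau$.

While $n\mu\ge\epsilon$, perform an *outer iteration*:

1. Replace $\mu$ by $(1-\theta)\mu$ and recompute $v$.
2. While $\Phi(v)>\tau$, perform an *inner iteration*: solve (2), choose $\alpha$ as in Section 4, add $\alpha(\Delta t,\Delta r,\Delta s)$ to $(t,r,s)$, and recompute $v$.

The start $t=s=e$ assumed in [3] qualifies, since there $\Phi(v)=0$.

## 3 Properties of the Kernel Function

We have $\varphi(1)=\varphi'(1)=0$ and

$$
\varphi'(x)=\sum_{j=1}^\ell\big(x-x^{-u^j}\big),\qquad \varphi''(x)=\ell+\sum_{j=1}^\ell u^jx^{-u^j-1}.\tag{5}
$$

Thus $\varphi''$ is decreasing and exceeds $\ell$. Taylor's formula at $1$ reads

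$$
\varphi(x)=(x-1)^2H(x),\qquad H(x)=\int_0^1(1-y)\,\varphi''\big(1+y(x-1)\big)\,dy.\tag{6}
$$

So $H$ is also decreasing, with $H\ge\ell/2$ and $H(1)=\varphi''(1)/2$.

**Lemma 1.** For $x,y>0$ and $\beta\ge1$,

$$
\varphi(x)\le\varphi'(x)^2,\tag{7}
$$

$$
\varphi(\sqrt{xy})\le\tfrac12\big(\varphi(x)+\varphi(y)\big),\tag{8}
$$

$$
\varphi(\beta)\le\tfrac12\min\big\{\ell(\beta^2-1),\ \varphi''(1)(\beta-1)^2\big\}.\tag{9}
$$

*Proof.* Convexity gives $\varphi(x)\le(x-1)\varphi'(x)$, and $\varphi''\ge1$ gives $|x-1|\le|\varphi'(x)|$. This proves (7). Up to a constant, $\varphi$ is a positive combination of powers of $x$, so (8) is the arithmetic–geometric mean inequality applied to each power. For (9), note that the sum in (1) is nonpositive at $\beta$ and that $H(\beta)\le H(1)$. □

The next lemma accounts for the updates of $\mu$.

**Lemma 2.** For $v>0$ and $\beta\ge1$,

$$
\sqrt{\Phi(\beta v)}\le\beta\sqrt{\Phi(v)}+\sqrt{n\varphi(\beta)}.
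$$

*Proof.* By the triangle inequality in $\mathbb R^n$, it suffices to show that

$$
\sqrt{\varphi(\beta x)}\le\beta\sqrt{\varphi(x)}+\sqrt{\varphi(\beta)}\qquad(x>0).
$$

If $x\le1$, then $\beta x$ lies between $x$ and $\beta$, so $\varphi(\beta x)\le\max\{\varphi(x),\varphi(\beta)\}$ by convexity. If $x>1$, then $H(\beta x)$ is at most both $H(x)$ and $H(\beta)$, and (6) gives

$$
\sqrt{\varphi(\beta x)}=\big(\beta(x-1)+(\beta-1)\big)\sqrt{H(\beta x)}\le\beta\sqrt{\varphi(x)}+\sqrt{\varphi(\beta)}.\qquad\square
$$

## 4 Step Size Estimation

Consider an inner iteration, so that $\delta>0$. We call a step size *admissible* if it has the form

$$
\alpha=\frac1{\varphi''(\rho)},\qquad\text{where}\quad \rho>0,\quad \varphi'(\rho)\le-\delta,\quad \rho^{-q}\le1+2\delta.\tag{10}
$$

Note that $\varphi'(\rho)<0$ forces $\rho<1$. Keeping only the last term of $\varphi'$ in (5), we see that

$$
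-\varphi'(x)\ge x^{-q}-1\qquad(0<x\le1).\tag{11}
$$

Hence $\rho=(1+\delta)^{-1/q}$ always satisfies (10). This gives the explicit admissible step

$$
\alpha=\Big(\ell+\sum_{j=1}^\ell u^j(1+\delta)^{(u^j+1)/q}\Big)^{-1}.\tag{12}
$$

**Lemma 3.** An admissible step preserves strict feasibility, and

$$
\Phi(v_+)\le\Phi(v)-\tfrac14\alpha\delta^2.
$$

*Proof.* Let $d$ be either $d_t$ or $d_s$. By (3), $\langle g,d\rangle=\|d\|^2$, that is, $\|d-g/2\|=\delta/2$. Therefore

$$
d_i\ge-\tfrac12(\delta-g_i)\qquad\text{for every } i.
$$

The concave function $\varphi'$ lies below its tangent at $\rho$, so

$$
-g_i=\varphi'(v_i)\le-\delta+\frac{v_i-\rho}{\alpha},\qquad\text{and hence}\qquad v_i-\rho\ge\alpha(\delta-g_i)\ge0.
$$

These two estimates show that $v$ and $v+\alpha d$ both lie in $[\rho,\infty)^n$. In particular, the step preserves strict feasibility.

On $[\rho,\infty)$ we have $\varphi''\le1/\alpha$, so Taylor's theorem yields

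$$
\Phi(v+\alpha d)\le\Phi(v)-\alpha\langle g,d\rangle+\tfrac12\alpha\|d\|^2=\Phi(v)-\tfrac12\alpha\|d\|^2.
$$

By (4) and (8), $\Phi(v_+)$ is at most the average of the left-hand sides for $d=d_t$ and $d=d_s$. Since $\|d_t\|^2+\|d_s\|^2=\delta^2$, the claim follows. □

**Lemma 4.** If $\Phi(v)\ge1$, an admissible step satisfies

$$
\Phi(v_+)^\gamma\le\Phi(v)^\gamma-\frac1{72\,\ell q}.
$$

*Proof.* Summing (7) gives $\delta^2\ge\Phi(v)\ge1$. Thus $\rho^{-q}\le3\delta$, and by (5),

$$
\frac1\alpha\le\ell(q+1)\rho^{-q-1}\le\ell(q+1)(3\delta)^{2\gamma}\le9\ell(q+1)\delta^{2\gamma}.
$$

Lemma 3 now gives

$$
\Phi(v)-\Phi(v_+)\ge\frac{\delta^{2(1-\gamma)}}{36\,\ell(q+1)}\ge\frac{\Phi(v)^{1-\gamma}}{36\,\ell(q+1)}.
$$

By the concavity of $x\mapsto x^\gamma$,

$$
\Phi(v)^\gamma-\Phi(v_+)^\gamma\ge\gamma\,\Phi(v)^{\gamma-1}\big(\Phi(v)-\Phi(v_+)\big)\ge\frac{\gamma}{36\,\ell(q+1)}=\frac1{72\,\ell q}.\qquad\square
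$$

## 5 Complexity Analysis of the Algorithm

**Theorem 1.** Let $u>1$, $\ell\ge1$, $\tau\ge1$, $0<\theta<1$ and $0<\epsilon\le n$. Run Algorithm 1 with admissible step sizes, for example (12). Then all iterates are strictly feasible, and the algorithm stops after at most

$$
72\,\ell q\,\Phi_0^{\gamma}\left(1+\frac1\theta\log\frac n\epsilon\right)\tag{13}
$$

inner iterations in total, where

$$
\Phi_0=\frac{\big(\sqrt\tau+\sqrt{n\omega/2}\,\big)^2}{1-\theta},\qquad \omega=\min\{\ell\theta,\ \varphi''(1)\theta^2\}.
$$

*Proof.* Each outer iteration begins with $\Phi(v)\le\tau$ and multiplies $v$ by $\beta=(1-\theta)^{-1/2}$. Since $\beta^2-1=\theta\beta^2$ and $\beta-1\le\theta\beta$, inequality (9) gives $\varphi(\beta)\le\beta^2\omega/2$. By Lemma 2, $\Phi(\beta v)\le\Phi_0$.

By Lemmas 3 and 4, each subsequent inner iteration preserves strict feasibility and lowers the nonnegative quantity $\Phi^\gamma$ by at least $1/(72\ell q)$. So an outer iteration contains at most $72\ell q\,\Phi_0^\gamma$ inner iterations.

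After $k$ outer iterations we have $\mu\le\exp(-k\theta)$. Hence there are at most $1+\theta^{-1}\log(n/\epsilon)$ outer iterations. □

In the following estimates $\ell$ is fixed, as in [3], $\theta$ is bounded away from $1$, and $\epsilon\le n/2$. The hidden constants are independent of $u$ and grow at most like $\ell^2$.

### Large-update methods

For $\tau=\mathcal O(n)$ and $\theta=\Theta(1)$, the bound $\omega\le\ell\theta$ gives $\Phi_0=\mathcal O(n)$. Then (13) is

$$
\mathcal O\left(u^\ell\,n^{\frac{u^\ell+1}{2u^\ell}}\log\frac n\epsilon\right).
$$

### Small-update methods

For $\tau=\mathcal O(1)$ and $\theta=\Theta(1/\sqrt n)$, the bound $\omega\le\ell(q+1)\theta^2$ gives $\Phi_0=\mathcal O(q)$. Since $q^\gamma=\sqrt q\,q^{1/(2q)}\le2\sqrt q$, the bound (13) is

$$
\mathcal O\left(u^{3\ell/2}\sqrt n\log\frac n\epsilon\right),\qquad\text{and in particular}\qquad \mathcal O\left(u^{2\ell}\sqrt n\log\frac n\epsilon\right).
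$$

### Optimal parameter choice

Let $n\ge8$ and $u=(\frac12\log n)^{1/\ell}$. Then $u>1$ and $n^\gamma=\exp(1)\sqrt n$, so the large-update bound becomes

$$
\mathcal O\left(\sqrt n\,\log n\,\log\frac n\epsilon\right).
$$

**Remark 1.** At termination, $\|v-e\|^2\le2\tau/\ell$ by (6). The duality gap $\mu\|v\|^2$ is therefore below $\epsilon\big(1+\sqrt{2\tau/(\ell n)}\big)^2$, which is $\mathcal O(\epsilon)$ in both regimes.

**Remark 2.** The proof applies unchanged to any strictly feasible step that reduces $\Phi$ at least as much as some admissible step. Exact line search is an example.

## 6 Theoretical Comparison with Earlier Analyses

### 6.1 The proofs

Table 1 shows what replaces each part of the standard scheme.

**Table 1.** The two analyses.

| Task | Scheme of [1], as used in [3] | This paper |
|---|---|---|
| Effect of a $\mu$-update | Maximize $\Phi(\beta v)$ over a level set, then estimate the inverse of $\varphi$ | Triangle inequality (Lemma 2) |
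| Small updates | A second derivation of the bound on $\Phi(\beta v)$ | The same inequality |
| Feasibility and decrease | Integrate a differential inequality, optimize over $v_{\min}$, estimate the inverse of $\varphi'$, apply a lemma on convex functions | One tangent line and Taylor's theorem (Lemma 3) |
| Number of steps | A lemma on recurrences | Constant decrease of $\Phi^\gamma$ (Lemma 4) |

Several ingredients are not new.

- The use of (8) to separate the primal and dual steps is due to Peng, Roos and Terlaky [6, 7]. The concavity step in Lemma 4 is a direct form of their recurrence lemma [7, Lemma 1.3.2].
- Step sizes of the form $1/\varphi''(\rho)$, and estimates like (7) and (9), come from [1].
- The identity $\|d_t-d_s\|=\|d_t+d_s\|$ behind Lemma 3 is classical [8]. The Taylor estimate there is the usual descent lemma for gradient methods.
- The closest precursor of Lemma 2 known to us is the coordinatewise bound on a self-regular kernel at $\beta x$ in [6, 7]. That bound involves the self-regularity constants and an auxiliary kernel.

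The kernel (1) is itself self-regular, with $1+x^{-q-1}\le\varphi''(x)\le\ell(q+1)(1+x^{-q-1})$. So the exponent $\gamma$, with constants depending on $q$, already appears in [6].

Our contribution is the constant-free form of Lemma 2, its proof from the monotonicity of $H$, and the tangent-line argument in Lemma 3. Together they remove the machinery in the middle column of Table 1.

### 6.2 The bounds

The explicit bound in [3, (36)] is $72\sqrt2\,\ell q\,(\Phi_\ell)_0^\gamma\,\theta^{-1}\log(n/\epsilon)$. Depending on the regime, $(\Phi_\ell)_0$ is

$$
\frac{\theta n\ell+2\tau+2\sqrt{2\tau n\ell}}{2(1-\theta)}\qquad\text{or}\qquad \frac{\varphi''(1)}{2(1-\theta)}\Big(\theta\sqrt n+\sqrt{2\tau/\ell}\Big)^2.
$$

Our $\Phi_0$ is at most the first quantity because $\omega\le\ell\theta$. It is at most the second because $\omega\le\varphi''(1)\theta^2$ and $\varphi''(1)\ge\ell$.

The term $1$ in (13) accounts for rounding the number of outer iterations, which [3] omits. Even with this term, (13) is smaller than the bound of [3] once $n/\epsilon\ge12$. The small-update factor $u^{3\ell/2}$ comes only from not rounding $\gamma$ up to $1$.

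### 6.3 The step sizes

Define $\rho_2<\rho_1<1$ by $-\varphi'(\rho_k)=k\delta$. By (11), every $\rho\in[\rho_2,\rho_1]$ satisfies (10). So the default step $1/\varphi''(\rho_2)$ of [1] is admissible. The step $\bar\alpha=(\rho_1-\rho_2)/\delta$ of [3, Lemma 9] is admissible too, since by the mean value theorem it equals $1/\varphi''(\xi)$ for some $\xi\in(\rho_2,\rho_1)$.

The default step of [3, (34)] is

$$
\tilde\alpha=\frac1{\varphi''(\tilde\rho)},\qquad \tilde\rho=\Big(1+\frac{2\delta}\ell\Big)^{-1/q}.
$$

For $\ell\le2$, which includes all the experiments in [3], it is admissible by (11). For $\ell=2$ it is exactly (12). For any $\ell$, it is admissible whenever $\tilde\alpha\le\bar\alpha$, because then $\tilde\rho\le\xi$.

Lemma 11 of [3] asserts that $\tilde\alpha\le\bar\alpha$ always holds. Its proof uses [3, (26)], which says that $\rho_2>\tilde\rho$. This is false for $\ell\ge2$, since $\rho_2/\tilde\rho\to\ell^{-1/q}$ as $\delta\to\infty$. The following example shows that no other argument can justify $\tilde\alpha$ for all parameters.

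**Proposition 1.** There are $n$, $\ell$ and an LO problem with the following property. For $u=(\frac12\log n)^{1/\ell}$, $\theta=3/4$, $\tau=n$ and the start $t=s=e$, the first step of size $\tilde\alpha$ leaves the feasible region.

*Proof.* Fix $n$ so large that $q=\frac12\log n$ satisfies $\log q\ge128$. Then take $\ell\ge3$ so large that $u=q^{1/\ell}$ satisfies $(5\sqrt n)^{u-1}\le2$. Let $a=e+\sqrt n\,e_1$, where $e_1$ is the first unit vector. Put $M=a^T$, $b=\langle a,e\rangle$ and $c=e$, and start from $(e,0,e)$.

After the first update, $v=2e$ and $\Phi(v)\ge n\ell/2>\tau$. Moreover, $g=-\varphi'(2)e$ and $\delta=\sqrt n\,\varphi'(2)$. The vector $d_s$ is the orthogonal projection of $g$ onto the line spanned by $a$. Since $\|a\|^2=2\langle a,e\rangle$, it equals $-\frac12\varphi'(2)a$, whose first entry is less than $-\delta/2$. By (4), it suffices to prove that $\tilde\alpha\delta\ge4$.

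Put $B=1+2\delta/\ell$ and $\lambda=(\log B)/q$, so that $\tilde\rho=\exp(-\lambda)$. From $\frac32\ell\le\varphi'(2)\le2\ell$ we get $3\sqrt n\le B\le5\sqrt n$. Hence $B^u\le2B$ and $1\le\lambda\le2$, so $\exp(\lambda)/\lambda<4$. Using $u^j(u-1)=u^{j+1}-u^j$ and $u-1\ge(\log q)/\ell$, we find

$$
\sum_{j=1}^\ell u^j\exp(\lambda u^j)\le\frac1{u-1}\int_u^{uq}\exp(\lambda y)\,dy\le\frac{\ell B^u}{\lambda\log q}.
$$

Since $B\ge18$, it follows that

$$
\frac1{\tilde\alpha}=\ell+\exp(\lambda)\sum_{j=1}^\ell u^j\exp(\lambda u^j)\le\ell\Big(1+\frac B{16}\Big)\le\frac{\ell(B-1)}8=\frac\delta4.\qquad\square
$$

## 7 Conclusion

The large- and small-update bounds of [3] follow from a triangle inequality for $\sqrt\Phi$ and a constant decrease of $\Phi^\gamma$ at each Newton step. The proof uses only elementary calculus. It holds for every $u>1$ and $\ell\ge1$ with any admissible step size, such as (12).

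**Limitations.** As in [3], a strictly feasible starting point near the central path is assumed. The parameters in Proposition 1 are extremely large. For moderate $\ell\ge3$, we make no claim about the step $\tilde\alpha$ at points where it is not admissible.
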